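# On false-name-proof voting with participation: unanimity votes, zonoids, and maximal domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random voting rules under which no voter gains by casting arbitrary extra ballots (*strong false-name-proofness*) or by abstaining (*participation*). Suppose that voters maximize expected utility and report utilities from a finite-dimensional open convex cone. We prove that, in expectation and apart from ties, every such rule starts from a status quo and adopts, out of a fixed collection of positively weighted amendments, those to which nobody objects. Anonymity, neutrality, ordinality, and continuity are not assumed. When all linear utilities are admissible, a unanimous rule with the two properties exists if and only if the convex hull of the alternatives is a zonoid. For strict preferences over subsets of $m\ge2$ objects, with lotteries compared by stochastic dominance, we characterize the unanimous rules with the two properties on every domain containing the additive preferences. Exactly $2^m$ of these domains are maximal for the existence of such a rule, and each is strictly larger than the separable domain.

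*JEL classification:* D71, D82.

*Keywords:* false-name-proofness; participation; random voting rules; zonoids; maximal domains.

## 1 Introduction

When identities cannot be checked, a voter chooses both what to report and how many times to report it. A rule is "strongly false-name-proof" if extra ballots never help her, and it satisfies "participation" if abstaining never helps her. Conitzer (2008) shows that, with unrestricted rankings, the anonymous and neutral rules with these properties are very unresponsive. The best of them draws two alternatives at random and tosses a coin between them unless the voters are unanimous. In contrast, Fioravanti and Massó (2024) find deterministic onto rules when alternatives are sets of objects and preferences are separable.

Bonifacio and Fioravanti (2025) ask how far separability can be relaxed. They consider deterministic rules that use only the voters' tops, satisfy participation, and resist duplicated ballots. They show that each non-separable preference breaks *some* rule that works on the separable domain. This leaves open where unverified voting is possible at all, once a rule may randomize and read entire preferences. We address that question for strong false-name-proofness. Given participation, this property amounts to their duplicate-ballot axiom together with strategy-proofness (Remark 1).

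Our first goal is to describe the rules. We let voters report expected-utility functions from any finite-dimensional open convex cone. This covers unrestricted utilities, additive utilities under any feasibility constraints, strictly supermodular or submodular utilities, and quadratic spatial preferences. We show that every rule with the two properties is described by a unique status quo $s$ and a unique *nonnegative* measure $\mu$ on directions of change (Theorem 1). Apart from ties, its expected outcome is

$$s+\int_{\{v\,:\ \text{no voter objects to }v\}}v\,d\mu(v).$$

Our second goal is to determine when such a rule can respect unanimous preferences. When all linear utilities are admissible, this is possible exactly when the convex hull of the alternatives is a zonoid, that is, a limit of sums of line segments. On smaller open convex cones, every admissible voter's set of optimal expected outcomes must be a zonoid (Theorem 2). It follows that the additive utilities over subsets of objects are maximal among convex domains (Corollary 2). Theorem 1 also shows that Conitzer's negative conclusion survives cardinal ballots and the removal of neutrality (Corollary 1).

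Finally, we drop convexity and consider strict rankings of subsets of $m$ objects. On *every* domain containing the additive rankings, each unanimous rule with the two properties is a lottery over $2^m$ quota rules. There are exactly $2^m$ maximal domains of this kind, and the separable domain is their intersection (Theorem 3).

False-name-proofness originates in the study of auctions by Yokoo, Sakurai, and Matsubara (2004). Bu (2013) relates it to strategy-proofness and anonymity. Todo, Iwasaki, and Yokoo (2011) and Nehama, Todo, and Yokoo (2022) study it on lines and graphs. Status-quo rules also arise from solidarity axioms, on the line (Ehlers and Klaus, 2001) and on attribute-based domains (Gordon, 2015). The closest results to ours are those of Conitzer (2008), which Theorem 1 extends, and of Fioravanti and Massó (2024), whose quota rules are the deterministic, separable case of Theorem 3.

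For fixed populations, Gibbard (1977) decomposes strategy-proof ordinal rules into unilateral and pairwise ones, and Farace (2026) extends this to "isometric" domains. Chatterji and Zeng (2027) treat multidimensional domains under an invariance axiom. Cardinal ballots are studied by Hylland (1980), Barberà, Bogomolnaia, and van der Stel (1998), and Chen and Wang (2026). The maximal domains in Theorem 3 are instances of the semilattice single-peaked domains of Chatterji and Massó (2018), who work with deterministic tops-only rules. Hatsumi, Berga, and Serizawa (2014) show that separability is maximal for strategy-proof rules without vetoers. The rules that arise here have vetoers.

Section 2 sets out the model, Section 3 contains the results and proofs, and Section 4 concludes.

## 2 Model

The set of *alternatives* is a nonempty compact set $A\subset\mathbb R^d$ of diameter $L$. A voter with utility vector $w$ values $x\in A$ at $w\cdot x$ and evaluates lotteries by expected utility. The *domain* is a nonempty open convex cone $\Omega\subseteq\mathbb R^d$, possibly $\mathbb R^d$ itself. Its elements are called *ballots*.

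The linear form is only a choice of coordinates. Given a convex cone of utility functions on a finite set, take a basis $g_1,\dots,g_d$ of its span and represent each alternative $a$ by $(g_1(a),\dots,g_d(a))$. The relative interior of the cone is then a domain in our sense. The *universal domain* has $\Omega=\mathbb R^d$, with $A$ the standard basis. The *additive domain* over subsets of $d$ objects has $\Omega=\mathbb R^d$ and $A=\{0,1\}^d$.

Voters are named by positive integers. A *profile* $p$ assigns ballots to a finite set of voters. We write $p+w$ for a profile obtained by adding a new voter with ballot $w$, and $p-i$ for $p$ without voter $i$. A profile *extends* $p$ if it is obtained by adding zero or more voters.

A *voting rule* assigns a lottery on $A$ to each nonempty profile. Voters care only about its mean $F(p)\in\operatorname{conv}A$, so we identify the rule with $F$. The rule may depend on names and need not be measurable. We consider three properties.

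**Strong false-name-proofness:** If $w$ is a ballot in $p$ and $q$ extends $p$, then $w\cdot F(p)\ge w\cdot F(q)$.

**Participation:** For each nonempty $p$ and each new voter with ballot $w$, we have $w\cdot F(p+w)\ge w\cdot F(p)$.

**Unanimity:** If all ballots in $p$ equal $w$, then $w\cdot F(p)=\max_{x\in A}w\cdot x$.

Bonifacio and Fioravanti (2025) use *false-name-proofness* for the version of the first axiom in which all added ballots equal $w$.

Let $V$ be the set of unit vectors $v$ such that $w\cdot v$ takes both signs as $w$ ranges over $\Omega$. We call its elements *amendments*. For a profile $p$, put

$$C(p)=\{v:\ |v|=1,\ w\cdot v\ge0\text{ for every ballot }w\text{ in }p\},$$

and define $C^\circ(p)$ in the same way with strict inequalities.

**Definition 1.** An *amendment system* is a pair $(s,\mu)$, where $s\in\mathbb R^d$ and $\mu$ is a nonnegative Borel measure concentrated on $V$ with $\mu(C(w))<\infty$ for each $w\in\Omega$. It is *feasible* if

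$$F^{s,\mu}(p)=s+\int_{C(p)}v\,d\mu(v)$$

belongs to $\operatorname{conv}A$ for every nonempty $p$. A profile is *tie-free* if $\mu(w^\perp)=0$ for each of its ballots $w$.

By Fubini's theorem, almost every profile is tie-free. If $w'$ is near $w\in\Omega$, then $C(w')$ is covered by the sets $C(u)$, where $u$ runs over the vertices of a small simplex around $w$. Their union has finite measure, which justifies our uses of dominated convergence.

## 3 Results

### 3.1 Convex domains

**Theorem 1.** *Let $A\subset\mathbb R^d$ be compact and let $\Omega$ be an open convex cone.*

*(a) For each feasible amendment system, $F^{s,\mu}$ satisfies strong false-name-proofness and participation.*

*(b) If $F$ satisfies these two properties, there is a unique amendment system $(s,\mu)$ such that $F(p)=F^{s,\mu}(p)$ at every tie-free profile. This system is feasible.*

The idea is to recover, by inclusion–exclusion, the amendments that one group of voters accepts and that each of the remaining voters rejects. Obtaining a measure from alternating differences goes back to Choquet (1954). The difficulty here is that the axioms give a sign only to first differences. Lemma 3 shows that they force the signs of differences of every order.

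In the five lemmas below, $F$ satisfies strong false-name-proofness and participation. We use option sets, in the manner of Barberà and Peleg (1990). For a possibly empty profile $p$, let

$$h_p(w)=\sup\{w\cdot F(q):\ q\text{ is nonempty and extends }p\}.$$

These functions are convex, positively homogeneous, and Lipschitz with a common constant. They weakly decrease as voters are added.

**Lemma 1.** *Let $p$ be a profile and let $w\in\Omega$.*

*(a) $w\cdot F(p+w)=h_p(w)$, whatever the name of the new voter. Hence $F(p+w)$ is a subgradient of $h_p$ at $w$.*

*(b) If $p$ is nonempty and $z$ is a nonnegative combination of its ballots, then $z\cdot F(p)=h_p(z)$.*

*(c) If $t>0$ and $u+tw\in\Omega$, then $0\le h_p(w)-h_{p+(u+tw)}(w)\le L|u|/t$.*

*(d) Suppose that $p$ and $p'$ have ballots $u_1,\dots,u_n$ and $u'_1,\dots,u'_n$, under any names. If $\eta>0$ and $|u_i'-u_i-\eta w|\le\xi$ for all $i$, then $h_{p'}(w)\ge h_p(w)-2nL\xi/\eta$.*

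*Proof.* (a) Let $j$ be the new voter, let $q$ be a nonempty extension of $p$, and let $k\ne j$ be absent from $q$. Write $w^j$ and $w^k$ for the ballot $w$ cast under these names. Applying the two axioms alternately gives

$$w\cdot F(p+w^j)\ge w\cdot F(p+w^j+w^k)\ge w\cdot F(p+w^k)\ge w\cdot F(q+w^k)\ge w\cdot F(q).$$

(b) Take the same combination of the false-name inequalities.

(c) Put $x=F(p+w)$ and $x'=F(p+w+(u+tw))$. By (a), the difference in question is $w\cdot(x-x')$. Participation gives $t\,w\cdot(x-x')\le u\cdot(x'-x)\le L|u|$.

(d) For any profile $q$ and ballots $u,u'$, part (a) gives

$$(u'-u)\cdot[F(q+w+u')-F(q+w+u)]\ge0.$$

So $h_{q+u'}(w)\ge h_{q+u}(w)-L|u'-u-\eta w|/\eta$. Apply this with $\eta/2$, one voter at a time. Go first from $p$ to a profile with unused names and ballots $u_i+\eta w/2$, and then to $p'$. ∎

Suppose that one voter's ballot moves along a segment $b(t)=z+te$, and write $F_t$ for the outcome. By (a), $e\cdot F_t$ is nondecreasing and the usual envelope formula holds:

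$$b(t)\cdot F_t-b(t_0)\cdot F_{t_0}=\int_{t_0}^t e\cdot F_\tau\,d\tau.\tag{1}$$

The formula holds trivially when that voter is absent from the profile. It therefore holds for signed sums of outcomes too.

**Remark 1.** Lemma 1(a) implies strategy-proofness. Conversely, under strategy-proofness and the duplicate-ballot axiom, a voter gains nothing by adding copies of her ballot and then altering them one at a time. So, given participation, these two properties together are equivalent to strong false-name-proofness.

The next lemma says that two voters have additive effects on a voter located between them.

**Lemma 2.** *Let two new voters have ballots $u$ and $u'$, and let $z=(u+u')/2$. Then*

$$h_p(z)-h_{p+u}(z)-h_{p+u'}(z)+h_{p+u+u'}(z)=0.$$

*Proof.* Put $e=(u'-u)/2$. Let the two voters report $z+ae$ and $z+be$, where $-1\le a<0<b\le1$. Let $x(a,b)$ and $y(a,b)$ be the inner products of the outcome with $e$ and with $z$. Fix $(a_0,b_0)$, set

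$$X(a,b)=x(a,b)-x(a_0,b)-x(a,b_0)+x(a_0,b_0),$$

and define $Y$ from $y$ in the same way. Applying (1) to each voter gives

$$Y+aX=\int_{a_0}^aX(t,b)\,dt,\qquad Y+bX=\int_{b_0}^bX(a,t)\,dt.$$

Consider a rectangle in $[-1,-\varepsilon]\times[\varepsilon,1]$ with corner $(a_0,b_0)$, whose two side lengths sum to at most $\varepsilon$. Subtracting the equations gives $2\varepsilon\sup|X|\le\varepsilon\sup|X|$ on this rectangle. Hence $X=Y=0$ there. Adding over a grid of such rectangles yields

$$y(-\varepsilon,\varepsilon)-y(-1,\varepsilon)-y(-\varepsilon,1)+y(-1,1)=0.$$

By Lemma 1(a)–(c), as $\varepsilon\to0$ these four terms tend to the four terms in the statement. ∎

For a new voter $j$ with ballot $b_j$, write $D_jF(p)=F(p)-F(p+b_j)$. These operators commute. Their product over a set $J$ of voters is denoted by $D_J$.

**Lemma 3.** *Let $p$ contain the ballot $w$. Let $n\ge1$ new voters, labelled $1,\dots,n$, have ballots $b_j=u_j+t_jw$ with $u_j\in\Omega$. Then, for almost every $t\in(0,\infty)^n$,*

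$$w\cdot D_1\cdots D_nF(p)\ge0.$$

*Proof.* Each term $w\cdot F(\cdot)$ is bounded and nondecreasing in every $t_j$, so it is Lebesgue measurable. All derivatives below are distributional. We use the fact that a locally integrable function whose mixed differences vanish has zero mixed derivative.

We argue by induction on $n$. The case $n=1$ is strong false-name-proofness. For $n\ge2$, write $\alpha=t_1$ and $\beta=t_2$. Introduce another voter, labelled $0$, with ballot $b_0=u_1+u_2+\gamma w$, where $\gamma>0$. Then

$$b_1+b_2-b_0=\delta w,\qquad\text{where }\delta=\alpha+\beta-\gamma.\tag{2}$$

Let $G=D_3\cdots D_nF$, and put

$$\Phi(\alpha,\beta)=w\cdot G(p+b_1+b_2),\qquad \Psi(\alpha,\beta,\gamma)=w\cdot G(p+b_0+b_1+b_2).$$

The function $T=\Phi-\Psi$ is a difference of order $n-1$, in the voters $0,3,\dots,n$. By the induction hypothesis and Fubini's theorem, for almost every $(t_3,\dots,t_n)$ we have $T\ge0$ almost everywhere. Fix such $(t_3,\dots,t_n)$.

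*Step 1: $\Psi=\Phi$ where $\delta<0$.* Let $q$ contain $w,b_1,b_2$, and let $x=D_0F(q)$. The axioms say that $w\cdot x$, $b_1\cdot x$, and $b_2\cdot x$ are nonnegative and that $b_0\cdot x\le0$. By (2), $w\cdot x=0$. The function $T$ is a signed sum of such terms.

*Step 2: $\Psi_{\alpha\beta}=0$ where $\delta>0$.* Fix $\gamma$, and put $X=D_1D_2G(p+b_0)$ and $N=w\cdot X$. When $\delta>0$, the vector $b_1+b_2=b_0+\delta w$ is a nonnegative combination of ballots present in every term of $X$. Lemmas 1(b) and 2 therefore give $(b_1+b_2)\cdot X=0$. By (1), on the region $\alpha+\beta>\gamma$ the function

$$\int_1^\alpha N(t,\beta)\,dt+\int_1^\beta N(\alpha,t)\,dt$$

is a function of $\alpha$ plus a function of $\beta$. Applying $\partial_\alpha\partial_\beta$ gives $N_\alpha+N_\beta=0$. Thus, up to a null set, $N$ is constant along the rays of direction $(1,1)$ in this region. By Lemma 1(c), $|N|\le2^{n-1}L|u_1|/\alpha$, so $N=0$ almost everywhere in the region. Finally, $N_{\alpha\beta}=\Psi_{\alpha\beta}$.

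*Step 3: $\delta\,\Psi_{\alpha\beta\gamma}=0$ on $(0,\infty)^3$.* Take the inner product of (2) with $G(p+b_0+b_1+b_2)$ and apply (1) to the three voters. This shows that

$$\delta\Psi-\int_1^\alpha\Psi(t,\beta,\gamma)\,dt-\int_1^\beta\Psi(\alpha,t,\gamma)\,dt+\int_1^\gamma\Psi(\alpha,\beta,t)\,dt$$

is a sum of three functions, each independent of one variable. Apply $\partial_\alpha\partial_\beta\partial_\gamma$. The second-order terms cancel, and the claim remains.

*Step 4: $r=\Phi_{\alpha\beta}$ is a nonnegative distribution.* In the coordinates $(\alpha,\beta,\delta)$, Step 3 says that $Y=\Psi_{\alpha\beta}$ solves $\delta\,\partial_\delta Y=0$. Hence $\partial_\delta Y$ is a distribution in $(\alpha,\beta)$ times the Dirac mass at $\delta=0$, and

$$Y=r_+(\alpha,\beta)\mathbf 1_{\delta>0}+r_-(\alpha,\beta)\mathbf 1_{\delta<0}.$$

Steps 1 and 2 give $r_-=r$ and $r_+=0$. Returning to the original coordinates, $T_{\alpha\beta}=r\,\mathbf 1_{\delta>0}$.

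Average $T$ over translations by $(a,b,a+b)$, using a smooth nonnegative kernel in $(a,b)$ with small support. These translations preserve $\delta$. The resulting function $\widetilde T$ is nonnegative almost everywhere and vanishes for $\delta<0$. It satisfies $\widetilde T_{\alpha\beta}=\tilde r\,\mathbf 1_{\delta>0}$, where $\tilde r$ is the corresponding smoothing of $r$. The integral over a triangle

$$I(\alpha,\beta,\gamma)=\iint_{a\le\alpha,\ b\le\beta,\ a+b\ge\gamma}\tilde r(a,b)\,da\,db$$

also vanishes for $\delta<0$ and has the same mixed derivative.

A point with small $\delta>0$ is a corner of a small rectangle, with $\gamma$ fixed, whose other three corners have $\delta<0$. Therefore $I=\widetilde T\ge0$ almost everywhere near the plane $\delta=0$. Shrinking the triangles gives $\tilde r\ge0$. Shrinking the kernel gives $r\ge0$.

*Step 5.* The function $M(\alpha,\beta)=w\cdot D_1D_2G(p)$ has $M_{\alpha\beta}=r\ge0$. So, almost everywhere and for every positive integer $k$,

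$$M(\alpha,\beta)-M(\alpha+k,\beta)-M(\alpha,\beta+k)+M(\alpha+k,\beta+k)\ge0.$$

By Lemma 1(c), the last three terms tend to zero as $k\to\infty$. ∎

To use Lemma 3 at specific profiles, we need some continuity. Call a list $\mathbf u\in\Omega^n$ *regular* if $F(p')$ and every $h_{p'}(w)$, $w\in\Omega$, converge whenever the ballots of $p'$ tend to $\mathbf u$, under arbitrary names. The limits then equal the values at any profile with ballots $\mathbf u$.

**Lemma 4.** *For each $n\ge1$, almost every list in $\Omega^n$ is regular.*

*Proof.* Fix a nonzero $w\in\Omega$. Let $H^+(\mathbf u)$ and $H^-(\mathbf u)$ be the upper and lower limits of $h_{p'}(w)$ as the ballots of $p'$ tend to $\mathbf u$, with equality to $\mathbf u$ allowed. Both functions are semicontinuous. By Lemma 1(d),

$$H^+(\mathbf u)\le H^-(\mathbf u+\eta(w,\dots,w))\qquad\text{for all }\eta>0.$$

Along each line of direction $(w,\dots,w)$, the open intervals $(H^-,H^+)$ are thus disjoint, and only countably many are nonempty. Hence $H^+=H^-$ almost everywhere. Using countably many $w$ and the common Lipschitz constant, we find that at almost every list the functions $h_{p'}$ converge pointwise on $\Omega$.

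Suppose that this convergence holds at $(u_1,\dots,u_{n-1})$, with limit $h$. By Lemma 1(a), every cluster point of $F(p')$ at $(u_1,\dots,u_n)$ is a subgradient of $h$ at $u_n$. For almost every $u_n$, that subgradient is unique. The set of lists at which $F$ has positive oscillation is Borel, so it is null by Fubini's theorem. ∎

Write $p_S$ for the restriction of $p$ to a set $S$ of voters.

**Lemma 5.** *Let $p$ have ballots $u_i$, and suppose that all its nonempty subprofiles are regular. Partition its voters into nonempty sets $S$ and $J$, and let $x=D_JF(p_S)$. Then $u_i\cdot x\ge0$ for $i\in S$, and $u_j\cdot x\le0$ for $j\in J$.*

*Proof.* Fix $i\in S$ and put $w=u_i$. The first inequality follows from Lemma 3 and regularity, by letting the parameters tend to zero.

Now fix $j\in J$, put $u=u_j$, and replace $j$'s ballot by $u+tw$. With $q_I=p_{S\cup I}$, define

$$\varphi(t)=(u+tw)\cdot D_JF(p_S)=\sum_{I\subseteq J\setminus\{j\}}(-1)^{|I|}\big[(u+tw)\cdot F(q_I)-h_{q_I}(u+tw)\big].$$

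If each other ballot $u_k$, $k\in J$, is shifted by $\tau_kw$, then (1) and Lemma 3 show that $\varphi$ is nondecreasing for almost every positive $\tau$. By regularity, it is also nondecreasing at $\tau=0$.

For $q=q_I$, let $q^t$ be $q$ with $i$'s ballot changed to $w+u/t$. Lemma 1(a) gives

$$h_q(u+tw)\le h_{q-i}(u+tw)=(u+tw)\cdot F(q^t)\quad\text{and}\quad w\cdot F(q^t)\le w\cdot F(q).$$

Therefore

$$0\le h_q(u+tw)-(u+tw)\cdot F(q)\le u\cdot[F(q^t)-F(q)].$$

By regularity, the right side tends to zero as $t\to\infty$. So $\varphi(t)\to0$, and $u_j\cdot x=\varphi(0)\le0$. ∎

*Proof of Theorem 1.* (a) Extra ballots only remove amendments from $C(p)$, and every voter in $p$ weakly likes these. A new voter removes only amendments that she dislikes.

(b) *Construction.* By Lemma 4, independent sampling from a positive density on $\Omega$ almost surely yields a dense sequence $u_1,u_2,\dots$ all of whose finite sublists are regular. Give voter $i$ the ballot $u_i$, and let $p_S$ be the resulting profile of a finite set $S$. For $[k]=\{1,\dots,k\}$, put

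$$s_k=F(p_{[k]}),\qquad x_\sigma=D_{[k]\setminus\sigma}F(p_\sigma)\quad\text{for }\emptyset\ne\sigma\subsetneq[k].$$

Inclusion–exclusion gives $F(p_S)=s_k+\sum_{\sigma\supseteq S}x_\sigma$ for nonempty $S\subseteq[k]$. By Lemmas 1 and 5, for every $S\subseteq[k]$ and $i\le k$,

$$h_{p_S}(u_i)=u_i\cdot F(p_{S\cup\{i\}})=u_i\cdot s_k+\sum_{\sigma\supseteq S}(u_i\cdot x_\sigma)^+.\tag{3}$$

Let $\mu_k$ place mass $|x_\sigma|$ at the direction $x_\sigma/|x_\sigma|$ of each nonzero $x_\sigma$. By Lemma 5, this direction lies in $C(p_S)$ if $\sigma\supseteq S$, and it lies outside $C^\circ(p_S)$ otherwise.

Taking $S=\emptyset$ in (3) gives $\int(u_i\cdot v)^+d\mu_k\le L|u_i|$. So the measures $\mu_k$ are locally bounded on the open subset

$$V^+=\{v:\ |v|=1,\ w\cdot v>0\text{ for some }w\in\Omega\}$$

of the sphere. Along a subsequence, $s_k\to s$ and $\mu_k\to\mu$ vaguely on $V^+$. Since $\Omega$ is open, each $C(w)$ is a compact subset of $V^+$. It thus has finite measure, and $(w\cdot v)^+d\mu_k$ converges weakly to $(w\cdot v)^+d\mu$. The portmanteau theorem and (3) now give

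$$w\cdot s+\int_{C^\circ(p)}(w\cdot v)^+d\mu\ \le\ h_p(w)\ \le\ w\cdot s+\int_{C(p)}(w\cdot v)^+d\mu\tag{4}$$

for $p=p_S$ and $w=u_i$. By continuity, this extends to all $w\in\Omega$.

Inequality (4) in fact holds for every profile $p$. Choose profiles $p_S$ whose ballots are within $\eta^2$ of those of $p$ shifted by $\eta w$. Lemma 1(d) and the reverse Fatou lemma give the upper bound as $\eta\to0$. Shifting by $-\eta w$ and using Fatou's lemma gives the lower bound.

Every ballot strictly likes every direction in $V^+\setminus V$. We may therefore add $\int_{V^+\setminus V}v\,d\mu$ to $s$ and restrict $\mu$ to $V$ without affecting (4). For the empty profile, (4) reads

$$h_\emptyset(w)=w\cdot s+\int(w\cdot v)^+d\mu\qquad(w\in\Omega).\tag{5}$$

Let $p+w$ be tie-free. The two bounds for $h_p$ in (4) then coincide, and $h_p$ is differentiable at $w$ with gradient $F^{s,\mu}(p+w)$. By Lemma 1(a), this gradient is $F(p+w)$.

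*Feasibility.* Let $p$ have ballots $w_1,\dots,w_n$, with sum $z$. Let $E$ be the set of amendments orthogonal to all of them. Take $e\in\mathbb R^d$ with $\mu(E\cap e^\perp)=0$, and choose tie-free profiles with ballots $w_i+\eta z+\eta^2e+o(\eta^2)$. As $\eta\to0$, their outcomes tend to

$$y=s+\int_{C(p)\setminus E}v\,d\mu+\int_{E\cap\{e\cdot v>0\}}v\,d\mu.$$

Thus $e\cdot F^{s,\mu}(p)\le e\cdot y\le\max_{x\in A}e\cdot x$. This holds for almost every $e$, so $F^{s,\mu}(p)\in\operatorname{conv}A$.

*Uniqueness.* Given two representing systems, take a dense sequence $w_1,w_2,\dots$ of ballots that are tie-free for both. The sets $V\cap C(w_1,\dots,w_k)$ decrease to the empty set, so the two status quos coincide.

The sets $C(w_k)$ cover $V$. They also separate its points. This is clear for $v$ and $-v$. If $v'\ne\pm v$, take a ballot in $v^\perp\setminus(v')^\perp$ and perturb it so that it gives $v$ and $v'$ opposite signs. Hence the finite intersections of the sets $C(w_k)$ generate the Borel sets of $V$. The two vector measures $v\,d\mu$ agree on these intersections, so the two measures coincide. ∎

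On the universal domain, $F(p)$ is the lottery itself, and Theorem 1 takes a concrete form.

**Corollary 1.** *On the universal domain, a rule satisfying strong false-name-proofness and participation coincides at almost every profile with a rule of the following kind. Draw two lotteries $(y,y')$ from a fixed distribution. Select $y'$ if no voter strictly prefers $y$, and select $y$ otherwise. Moreover, some alternative receives probability at most $2/|A|$ at every profile.*

*Proof.* Here $\mu$ is finite, because $0\in\Omega$. Evaluating (5) at $\pm(1,\dots,1)$ shows that the coordinates of $s$ sum to one and those of $\mu$-almost every $v$ sum to zero. So the positive and negative parts $v^+$ and $v^-$ have a common coordinate sum $c(v)$. Evaluating (5) at the negatives of the basis vectors $e_a$ shows that $s_0=s-\int v^-d\mu$ is nonnegative. Now

$$F^{s,\mu}(p)=s_0+\int_{C(p)}v^+d\mu+\int_{V\setminus C(p)}v^-d\mu.$$

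This is the stated mixture. It gives weight $c\,d\mu$ to the pair $(v^-/c,\,v^+/c)$, and $s_0$ corresponds to a pair with $y=y'$. Finally, $\sum_a h_\emptyset(e_a)=1+\int c\,d\mu\le2$. ∎

**Remark 2.** Consider a rule on strict rankings that satisfies the two axioms for all representing utilities. It extends to all ballots by breaking indifferences in a fixed order. If $w$ and $w'$ induce the same strict ranking, then $h_\emptyset(w)+h_\emptyset(w')=h_\emptyset(w+w')$. By (5), almost no amendment receives opposite signs from $w$ and $w'$. Hence $\mu$ is concentrated on the directions $e_a-e_b$. Under neutrality, uniqueness makes $s$ uniform and gives these directions equal weights. This recovers the family of Conitzer (2008).

Neither axiom can be dropped from Theorem 1(b). On the universal domain with three alternatives, the following rules are unanimous and so violate the bound in Corollary 1.

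- *Without participation:* fix an order of the alternatives, and select the first one that every voter weakly prefers to all later ones.
- *Without strong false-name-proofness:* draw one of the distinct ballots uniformly and select its top, with fixed tie-breaking. This rule also resists duplicated ballots.

### 3.2 Unanimity and zonoids

A compact convex set is a *zonoid* if its support function has the form

$$e\mapsto e\cdot s+\int(e\cdot v)^+d\mu$$

for a finite nonnegative measure $\mu$ on the sphere. Zonoids are centrally symmetric, and they are the Hausdorff limits of finite sums of segments. A polytope is a zonoid if and only if all its two-dimensional faces are centrally symmetric (Bolker, 1969; Schneider, 2014, Section 3.5).

Call $(A,\Omega)$ a *possibility domain* if some rule on it satisfies unanimity, strong false-name-proofness, and participation. Let $h_A(w)=\max_{x\in A}w\cdot x$.

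**Theorem 2.** *Let $A\subset\mathbb R^d$ be compact and let $\Omega$ be an open convex cone.*

*(a) $(A,\Omega)$ is a possibility domain if and only if some feasible amendment system satisfies $h_A(w)=w\cdot s+\int(w\cdot v)^+d\mu$ on $\Omega$.*

*(b) In that case, for each $w\in\Omega$, the set of maximizers of $w$ on $\operatorname{conv}A$ is a zonoid.*

*(c) $(A,\mathbb R^d)$ is a possibility domain if and only if $\operatorname{conv}A$ is a zonoid.*

*Proof.* (a) Under unanimity, $h_\emptyset=h_A$ on $\Omega$, so (5) gives necessity. Conversely, if all ballots in $p$ equal $w$, then $w\cdot F^{s,\mu}(p)=w\cdot s+\int(w\cdot v)^+d\mu=h_A(w)$.

(b) The support function of the set of maximizers is the directional derivative of $h_A$ at $w$. By (a), its value at $e$ is

$$e\cdot\Big(s+\int_{w\cdot v>0}v\,d\mu\Big)+\int_{w^\perp}(e\cdot v)^+d\mu.$$

(c) Necessity is (b) with $w=0$. Conversely, a pair $(s,\mu)$ representing the zonoid satisfies $e\cdot F^{s,\mu}(p)\le h_A(e)$ for all $e$. It is therefore feasible, and (a) applies. ∎

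In particular, no unanimous rule has the two properties if some admissible voter has exactly three best alternatives and they are affinely independent.

**Example 1.** Let there be $d\ge3$ candidates, and let $\Omega=\mathbb R^d$. If the task is to choose a committee of fixed size $k$, with $0<k<d$, then $\operatorname{conv}A$ has a triangular face. This is not a possibility domain.

Suppose instead that the candidates must be assigned to positions with values $a_1>\dots>a_d$. Then $A$ consists of the permutations of $(a_1,\dots,a_d)$. The two-dimensional faces of its convex hull are rectangles and hexagons. The sides of each hexagon alternate between lengths proportional to two consecutive gaps $a_k-a_{k+1}$ and $a_{k+1}-a_{k+2}$. So this is a possibility domain exactly when all gaps are equal.

For the values $d,\dots,1$, a suitable rule gives candidate $i$ the expected value $1+\sum_{j\ne i}c_{ij}$ at tie-free profiles. Here $c_{ij}=1$ if every voter weights $i$ above $j$, $c_{ij}=0$ if every voter weights $j$ above $i$, and $c_{ij}=1/2$ otherwise. ◊

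### 3.3 Domains over subsets of objects: maximality

Let $\mathcal O$ be a set of $m\ge2$ objects, and identify its subsets with points of $\{0,1\}^m$. A utility function is *additive* if it has the form $x\mapsto c+w\cdot x$. The cube is a zonoid, so the additive domain is a possibility domain. Any interaction between objects destroys this, even if it is small and common to all voters.

**Corollary 2.** *Let $g:2^{\mathcal O}\to\mathbb R$ be non-additive. No rule on the utilities $\{g(x)+w\cdot x:\ w\in\mathbb R^m\}$ satisfies unanimity, strong false-name-proofness, and participation. Hence no convex set of utilities that strictly contains the additive ones admits such a rule.*

*Proof.* By rescaling ballots, such a rule would give one for $A=\{(x,g(x)):x\subseteq\mathcal O\}$ and $\Omega=\{(w,t):t>0\}$.

Since $g$ is not additive, there are a set $z$ and distinct objects $i,j\notin z$ with

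$$\kappa=g(z\cup\{i,j\})-g(z\cup\{i\})-g(z\cup\{j\})+g(z)\ne0.$$

If $\kappa<0$, choose $w_i,w_j$ so that $z$, $z\cup\{i\}$, and $z\cup\{j\}$ are indifferent. If $\kappa>0$, do the same for $z$, $z\cup\{i\}$, and $z\cup\{i,j\}$. In both cases the fourth set is worse by $|\kappa|$. Give the objects in $z$ large positive weights and the remaining objects large negative weights. The optimal face is then a triangle, contrary to Theorem 2(b).

For the last claim, a convex set containing $g$ and all additive utilities contains every $g(x)/2+w\cdot x$. ∎

We now drop convexity. For the rest of this section, a domain $\mathscr D$ is an arbitrary set of strict rankings of $2^{\mathcal O}$, and a rule $f$ maps profiles of rankings to lotteries. The axioms must hold for every utility that represents the voter's ranking $P$. Equivalently, they hold for the stochastic dominance relation $\succeq_P$. We write $R$ for the weak version of $P$. A ranking is *additive* if an additive utility represents it.

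For $s\subseteq\mathcal O$, let $f^s$ be the following case of voting by quota (Barberà, Sonnenschein, and Zhou, 1991). An object in $s$ is selected if some voter's top contains it. An object outside $s$ is selected if every voter's top contains it.

**Definition 2.** Write $[x,y]=\{z:\ x\cap y\subseteq z\subseteq x\cup y\}$. A ranking $P$ with top $t$ belongs to $\mathscr S_s$ if $u\mathrel Rx$ whenever $u\in[t,s]\cap[t,x]$.

A ranking with top $t$ is separable exactly when $u\mathrel Rx$ for all $x$ and all $u\in[t,x]$. Thus $\bigcap_s\mathscr S_s$ is the separable domain.

**Theorem 3.** *Let $\mathscr D$ be a set of strict rankings of $2^{\mathcal O}$ containing all additive ones. A rule on $\mathscr D$ satisfies unanimity, strong false-name-proofness, and participation if and only if*

$$f=\sum_s\lambda(s)f^s$$

*for a lottery $\lambda$ such that $\mathscr D\subseteq\mathscr S_s$ whenever $\lambda(s)>0$. Among domains containing the additive rankings, those maximal for the existence of such a rule are exactly the $2^m$ distinct domains $\mathscr S_s$.*

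*Proof.* Taking symmetric differences with a fixed set preserves additivity and permutes the pairs $(f^s,\mathscr S_s)$. When discussing one ranking $P$, we may therefore assume that its top is $\emptyset$. Then $P\in\mathscr S_s$ means that $u\mathrel Rx$ whenever $u\subseteq s\cap x$.

If such a voter takes part, $f^s$ selects the set $u$ of objects in $s$ that belong to some other voter's top. If she abstains or adds ballots, the outcome contains $u$. So $f^s$ satisfies the axioms on $\mathscr S_s$. Mixtures inherit the axioms, which proves sufficiency.

Conversely, let $f$ satisfy the axioms. As in Bonifacio and Fioravanti (2025), adding a duplicate ballot changes nothing, because the two axioms give opposite inequalities and $\succeq_P$ is antisymmetric. Hence $f$ depends only on the set $B$ of submitted rankings. The axioms also give

$$f(B\cup\{P\})\succeq_Pf(B')\qquad\text{for all nonempty }B'\supseteq B.\tag{6}$$

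In particular, if $U$ is an upper contour set of $P$, then

$$f(B\cup\{P\})(U)=\max_{B'\supseteq B}f(B')(U).\tag{7}$$

By giving its fixed coordinates large weights, we can make any subcube an upper contour set of an additive ranking, with any prescribed top in that subcube. Put $\lambda=f(\mathscr D)$. Call an object *contested* in $B$ if it belongs to some but not all tops in $B$.

*Step 1: Each contested object has the same probability under $f(B)$ as under $\lambda$.* Let $P\in B$ have top $t$. Let $t'$ differ from $t$ only in object $j$, and put $U=\{x:x_j=t_j\}$ and $a=\lambda(U)$. Choose four additive rankings:

- $Q_1$ begins with $t,t'$, and $Q_2$ begins with $t',t$.
- $Q_1^*$ has top $t$ and has $U$ as an upper contour set.
- $Q_2^*$ has top $t'$ and has the complement $U^c$ as an upper contour set.

By unanimity and participation, $f(Q_1^*,Q_2)$ and $f(Q_1,Q_2^*)$ are supported on $\{t,t'\}$. Since $f(Q_1^*,Q_2)\succeq_{Q_1^*}\lambda$, the first of these lotteries gives $t$ probability at least $a$. Repeated use of (7) now gives

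$$f(Q_1,Q_2)(t)\ge a,\qquad f(Q_1,Q_2^*)(t')=f(Q_1,Q_2)(t')\le1-a,$$

$$f(P,Q_2^*)(t)=f(Q_1,Q_2^*)(t)\ge a,\qquad f(B)(U^c)\le f(P,Q_2^*)(U^c)\le1-a.$$

If $j$ is contested, a voter on the other side supplies the reverse inequality.

*Step 2: The contested objects have the same joint distribution under $f(B)$ as under $\lambda$.* Let $U$ be a subcube obtained by fixing all contested coordinates. Add two additive voters who have $U$ as an upper contour set and whose tops disagree on all other coordinates. Call the resulting set $B'$. By participation, $f(B)(U)\le f(B')(U)$.

Every object is contested in $B'$. By Step 1, an added voter obtains the same expected additive utility from $f(B')$ as from $\lambda$. By (6), $f(B')$ stochastically dominates $\lambda$ for her, so $f(B')=\lambda$. Thus $f(B)(U)\le\lambda(U)$. These subcubes partition $2^{\mathcal O}$, so equality holds for each.

*Step 3: If $P\in\mathscr D$ has top $\emptyset$, then for every $z\subseteq\mathcal O$,*

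$$\max_{B\ni P}f(B)(z)=\lambda\{s:\ s\supseteq z\}.\tag{8}$$

For $z=\emptyset$ this is unanimity. Suppose that (8) holds for $z$. Let $z'=z\cup\{j\}$ with $j\notin z$, and let $Q$ be an additive ranking that begins with $z',z$. By (7), $f(P,Q)$ gives $\{z,z'\}$ probability at least $\lambda\{s:s\supseteq z\}$. By Step 2, it gives $z$ at most $\lambda\{s:s\cap z'=z\}$, and it gives $z'$ at most $\lambda\{s:s\supseteq z'\}$. Both upper bounds must then be attained, and (7) gives (8) for $z'$.

*Step 4: If $\lambda(s)>0$, then $\mathscr D\subseteq\mathscr S_s$.* Let $P\in\mathscr D$ have top $\emptyset$, and let $u\subseteq s\cap x$. Choose additive rankings $Q$ and $Q'$, with tops $x$ and $u$, whose weights agree outside $x$.

In both $\{P,Q\}$ and $\{P,Q,Q'\}$, the contested objects are those in $x$. By Step 1, passing from the first set to the second changes the expected additive utilities of $Q$ and $Q'$ by the same amount. By (6), this amount is both nonpositive and nonnegative. Stochastic dominance then forces the two lotteries to coincide. Therefore

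$$f(P,Q')\succeq_Pf(P,Q,Q')=f(P,Q)\succeq_Pf(Q)=x.$$

By (7) and (8), $u$ has positive probability under $f(P,Q')$. Hence $u\mathrel Rx$.

*Step 5: $f(B)$ equals $\ell(B)=\sum_s\lambda(s)f^s(B)$.* We use induction on $|B|$, the case $|B|=1$ being unanimity. Write $B=B_0\cup\{P\}$, where $P\notin B_0$ has top $\emptyset$. Let $K$ be the union of the tops in $B$. It is also the set of contested objects, and $\ell(B)$ is the distribution of $s\cap K$ under $\lambda$.

Let $Q$ be additive, with top $\emptyset$ and with $2^K$ as an upper contour set. By induction and participation, $f(B_0\cup\{Q\})$ is supported on $2^K$. By Step 2, it equals $\ell(B)$. So (6) gives $f(B)\succeq_P\ell(B)$.

Step 2 also shows that $\ell(B)$ is the image of $f(B)$ under $x\mapsto x\cap K$. By (8), each $x$ in the support of $f(B)$ is contained in some $s$ with $\lambda(s)>0$. Step 4 then gives $(x\cap K)\mathrel Rx$. Hence $\ell(B)\succeq_Pf(B)$, and the two lotteries are equal.

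It remains to check that $\mathscr S_s\not\subseteq\mathscr S_{s'}$ when $s\ne s'$. Every ranking with top $s$ belongs to $\mathscr S_s$. Take one whose last element is a set $u\in[s,s']$ that differs from $s$ in a single object. Since $m\ge2$, we have $u\ne\mathcal O\setminus s$. This ranking violates the condition for $\mathscr S_{s'}$ at $x=\mathcal O\setminus s$. ∎

**Remark 3.** The domains $\mathscr S_\emptyset$ and $\mathscr S_{\mathcal O}$ are invariant under permutations of the objects. On them, $f^\emptyset$ and $f^{\mathcal O}$, respectively, satisfy all five axioms of Bonifacio and Fioravanti (2025). This is consistent with their maximality theorem, which requires *every* rule to extend. Theorem 3 has a consequence of that kind too: if $\lambda$ has full support, the rule extends to no non-separable ranking.

## 4 Conclusion

On finite-dimensional open convex cones of utilities, strong false-name-proofness and participation leave the designer two choices: a status quo and a measure on amendments that are adopted by unanimity. When all linear utilities are admissible, unanimous preferences can be respected exactly when the expected outcomes form a zonoid. For subsets of objects, the additive utilities have no convex enlargement admitting a unanimous rule with the two properties. The additive rankings have exactly $2^m$ maximal enlargements that admit one.

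Some questions remain. Theorem 1 determines expected outcomes at tie-free profiles, and it does not classify the admissible ways of breaking ties. For proper cones, we have shown only that the face condition in Theorem 2(b) is necessary, and the exact criterion in Theorem 2(a) still involves feasibility. Finally, the results concern arbitrary extra ballots. As the second example after Remark 2 shows, resistance to duplicates alone permits a larger class of rules.

## References

Barberà, S., A. Bogomolnaia, and H. van der Stel (1998): "Strategy-proof probabilistic rules for expected utility maximizers," *Mathematical Social Sciences*, 35, 89–103.

Barberà, S. and B. Peleg (1990): "Strategy-proof voting schemes with continuous preferences," *Social Choice and Welfare*, 7, 31–38.

Barberà, S., H. Sonnenschein, and L. Zhou (1991): "Voting by committees," *Econometrica*, 59, 595–609.

Bolker, E. D. (1969): "A class of convex bodies," *Transactions of the American Mathematical Society*, 145, 323–345.

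Bonifacio, A. G. and F. Fioravanti (2025): "On voting rules satisfying false-name-proofness and participation," arXiv:2503.02740.

Bu, N. (2013): "Unfolding the mystery of false-name-proofness," *Economics Letters*, 120, 559–561.

Chatterji, S. and J. Massó (2018): "On strategy-proofness and the salience of single-peakedness," *International Economic Review*, 59, 163–189.

Chatterji, S. and H. Zeng (2027): "Voting via copulas," arXiv:2612.50216.

Chen, S. and P. Wang (2026): "Strategy-proof choice on strictly convex frontiers," arXiv:2609.26302.

Choquet, G. (1954): "Theory of capacities," *Annales de l'Institut Fourier*, 5, 131–295.

Conitzer, V. (2008): "Anonymity-proof voting rules," in *Internet and Network Economics*, Springer, 295–306.

Ehlers, L. and B. Klaus (2001): "Solidarity and probabilistic target rules," *Journal of Public Economic Theory*, 3, 167–184.

Farace, G. (2026): "Rows and columns: Gibbard's theorems on restricted domains," arXiv:2612.31716.

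Fioravanti, F. and J. Massó (2024): "False-name-proof and strategy-proof voting rules under separable preferences," *Theory and Decision*, 97, 391–408.

Gibbard, A. (1977): "Manipulation of schemes that mix voting with chance," *Econometrica*, 45, 665–681.

Gordon, S. (2015): "Unanimity in attribute-based preference domains," *Social Choice and Welfare*, 44, 13–29.

Hatsumi, K., D. Berga, and S. Serizawa (2014): "A maximal domain for strategy-proof and no-vetoer rules in the multi-object choice model," *International Journal of Game Theory*, 43, 153–168.

Hylland, A. (1980): "Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies," mimeo.

Nehama, I., T. Todo, and M. Yokoo (2022): "Manipulation-resistant false-name-proof facility location mechanisms for complex graphs," *Autonomous Agents and Multi-Agent Systems*, 36, 12.

Schneider, R. (2014): *Convex Bodies: The Brunn–Minkowski Theory*, second edition, Cambridge University Press.

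Todo, T., A. Iwasaki, and M. Yokoo (2011): "False-name-proof mechanism design without money," in *Proceedings of AAMAS*, 651–658.

Yokoo, M., Y. Sakurai, and S. Matsubara (2004): "The effect of false-name bids in combinatorial auctions: New fraud in internet auctions," *Games and Economic Behavior*, 46, 174–188.
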